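# A GLOBALLY CONVERGENT SPACE TRANSFORMATION METHOD FOR ARBITRARY POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A surjective transformation of the $m$-dimensional sphere onto an arbitrary $m$-dimensional polytope is constructed explicitly from the defining inequalities and one interior point. Nondegeneracy is not assumed and vertices are not enumerated. The transformation has a Lipschitz derivative and does not depend on the objective. The gradient method with a sufficiently small constant step is applied to the reduced problem and is started at any point off the equator. For every linear objective it converges to an optimal solution at a linear rate. For convex objectives with Lipschitz gradient the values converge to the minimum, and for analytic objectives the iterates converge to a Karush–Kuhn–Tucker point. The step bound and the rates depend on the problem data.

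## 1 INTRODUCTION

A space transformation removes the inequality constraints of an optimization problem by writing feasible points as images of new variables. Evtushenko and Zhadan [5] applied this idea to the dual linear program. They replaced each slack by a function of a free variable and used gradient projection on the resulting equality constrained problem. The quadratic substitution gave local linear convergence when the primal and dual solutions are unique and nondegenerate. Their non-local rate estimate also uses nondegeneracy. The same substitution is now studied as the Hadamard parametrization, or the method of squared slack variables [4], [10], [11].

At a degenerate vertex the gradients of the new equality constraints are dependent, and the reduced feasible set is in general singular. Tang and Toh [15] treat this case by splitting the set into manifolds and combining Riemannian steps with projected gradient steps. Squared weights on all vertices give a smooth problem, but for doubly stochastic matrices of order $r$ this takes $r!$ variables. Radial transformations [14] keep the dimension and lose differentiability. Affine scaling [16] and Hessian gradient flows [1] converge on degenerate problems, but they work in the original space and supply no smooth reduced problem. It is therefore natural to ask whether degeneracy obstructs the space transformation technique itself, or only its componentwise form.

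We show that the technique works for every polytope $U\subset\mathbb R^m$ with nonempty interior, with no increase in dimension. We construct a map $\varphi$ of the $m$-dimensional sphere onto $U$ which has a Lipschitz derivative and sends each closed hemisphere homeomorphically onto $U$. For a linear objective, the gradient method on the sphere with a small constant step comes within $\varepsilon$ of an optimal solution after

$$O\big(1+\ln(1/|s_0|)+\ln(1/\varepsilon)\big)$$

iterations, where $s_0\ne0$ is the height of the starting point above the equator. The solution need not be unique. The same map serves for convex and analytic objectives, and the construction extends to unbounded polyhedra when the objective has a bounded level set. To our knowledge, no transformation with these properties was known for degenerate polytopes. Evaluating $\varphi$ takes polynomially many operations. The constant in the iteration bound depends on the data and the step, so we make no claim of polynomial complexity for the method.

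Convergence does not follow from the theory of strict saddles [9], which requires second derivatives. In polar coordinates, let $q(\vartheta)$ be smooth, take negative values and have a positive nondegenerate local minimum. Then $r^2q(\vartheta)$ has a Lipschitz gradient, yet its saddle at the origin attracts an open set. Our transformation excludes such traps by reproducing itself at every face. In the directions normal to a face, the method becomes the same method for a polytope of smaller dimension, up to a small relative error.

Three ideas come from earlier work. Flattening a map along successive strata is used in differentiable triangulation theorems [12], [13], which do not concern gradient methods. Passing to a homogeneous problem near a limit point is central to [8] and [16]. The use of a Lyapunov function with finitely many critical values for perturbed trajectories is standard [3].

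In Section 2, we construct the transformation and state the method. In Section 3, we describe the transformation near a face. In Section 4, we prove global convergence.

## 2 BASIC CONSTRUCTION AND OUTLINE OF THE METHOD

Consider the problem

$$\text{minimize } f(u)\ \text{ subject to } u\in U=\{u\in\mathbb R^m:\ v(u)=c-A^\top u\ge0_n\}.\tag{2.1}$$

We assume that $\operatorname{rank}A=m$ and that $U_0=\{u: v(u)>0_n\}$ is nonempty. The function $f$ has a locally Lipschitz gradient on an open convex set containing $U$. Further hypotheses on $f$ refer to this set. The dual linear program is the case $f(u)=-b^\top u$.

Superscripts denote components and $e$ is a vector of ones. "Homogeneous" means positively homogeneous. The letter $K$ denotes positive constants which depend only on the constraints and may change from line to line.

We move a point of $U_0$ to the origin and scale the inequalities so that $c=e$. We scale $u$ so that the columns of $A$ have norm at most $1/2$. After adding the trivial inequality $0\le1$, we may assume that the first column of $A$ is zero.

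The construction is recursive, so we describe it for a more general object. A *system* consists of a Euclidean space $E=E'\times\mathbb R$ of dimension $N\ge1$ with points $z=(\xi,s)$, a finite nonempty index set $I$, and a linear map $t:E\to\mathbb R^I$ independent of $s$. We require that

$$|t^i(z)-t^l(z)|\le\|z\|\quad(i,l\in I),\qquad t(z)\in\mathbb Re\ \text{ only if }\ \xi=0.$$

Put

$$L=t(E)+\mathbb Re,\qquad C=L\cap\mathbb R^I_+,\qquad d^i(z)=t^i(z)-\min_l t^l(z)+|s|.$$

Then $C$ is a pointed polyhedral cone of dimension $N$. For problem (2.1) we take $E=\mathbb R^m\times\mathbb R$ and $t(z)=-A^\top\xi$. The points of $C$ with $v^1>0$ are then the positive multiples of the vectors $v(u)$, $u\in U$.

Let $F$ be a proper face of $C$, possibly $\{0\}$. Let $I_F$ be the set of indices of the components which vanish on $F$. Define

$$g_F(v)=\sum_{i\in I_F}v^i,\qquad E_F=\{z:\ s=0,\ t^i(z)=t^l(z)\ \text{for } i,l\in I_F\},\qquad Y_F=E_F^\perp,$$

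$$Z_F=\{z:\ s=0,\ \operatorname{argmin}_i t^i(z)=I_F\}.$$

The sets $Z_F$ partition the hyperplane $s=0$. Each $Z_F$ is a relatively open convex cone in $E_F$. On it, $d$ coincides with a linear isomorphism $E_F\to\operatorname{span}F$, and $d(Z_F)=\operatorname{ri}F$. The inclusion $F\subset G$ is equivalent to $I_F\supset I_G$ and implies $E_F\subset E_G$. We write $z=x_F+y_F$ with $x_F\in E_F$ and $y_F\in Y_F$, and omit the subscript when the face is clear.

The space $Y_F$ with the functions $t^i$, $i\in I_F$, is again a system, called the *link* of $F$. Its cone $C_F$ is the projection of $C$ onto the components in $I_F$. The faces of $C_F$ correspond to the faces $G\supset F$, with the same $I_G$ and $Y_G$. We denote them by the same letters.

For a positive vector $a$, define $\sigma(a)>0$ by

$$\sum_i\big(2-a^i/\sigma\big)_+^3=1.$$

This function is $C^2$ and homogeneous of degree one, and $\frac12\min a^i<\sigma(a)\le\min a^i$. Components which are at least $2\min a^i$ do not affect it. By homogeneity and compactness, the first and second derivatives of $\ln\sigma$ are bounded by $K/\sigma$ and $K/\sigma^2$.

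We start from the map $V_N(z)=t(z)+\lambda(z)e$. Here $\lambda=-\min t^i$ if $s=0$, and otherwise $\lambda$ is the root of

$$\sum_i\big(2|s|-t^i(z)-\lambda\big)_+^3=|s|^3.\tag{2.2}$$

Then $d(z)\le V_N(z)\le d(z)+|s|e$. The map $V_N$ is a homeomorphism of $\{s\ge0\}$ onto $C$, and a $C^2$ diffeomorphism of $\{s>0\}$ onto $\operatorname{ri}C$. Its inverse sends $v=t(\xi,0)+\lambda e$ to $(\xi,\sigma(v))$, with $\sigma=0$ on the boundary of $C$.

This map is not differentiable on the sets $Z_F$, and we correct it near each of them. For a nonzero proper face put

$$h_F(x)=\sigma\big((d^l(x))_{l\notin I_F}\big),\qquad O_F=\{x+y:\ x\in Z_F,\ y\in Y_F,\ \|y\|<h_F(x)/4\}.$$

If $F\subsetneq G$ and $x_G\in Z_G$, choose $l\in I_F\setminus I_G$ and $i\in I_G$. Then

$$h_G(x_G)\le(t^l-t^i)(x_G-x_F)\le\|x_G-x_F\|.\tag{2.3}$$

This holds also for $F=\{0\}$.

**Lemma 1.** *Let $F,G$ be nonzero proper faces and let $z=x+y\in O_F$.*

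1. *For $i,k\in I_F$ and $l\notin I_F$ we have $|s|\le\|y\|$, $|(t^i-t^k)(z)|\le\|y\|$ and $(t^l-t^i)(z)>3\|y\|$.*
2. *If also $z\in O_G$, then one of the faces $F,G$ contains the other.*
3. *Let $G\supsetneq F$. Then $z\in O_G$ if and only if $y$ belongs to the set $O_G$ of the link of $F$. In this case $y_G$ and $h_G$ have the same values in both systems.*

**Proof.** Statement 1 follows from $(t^l-t^i)(x)\ge h_F(x)>4\|y\|$. It shows that $I_F$ is an initial segment of the indices sorted by $t^i(z)$, strictly separated from the other indices. Two such segments are nested, which proves statement 2.

For statement 3 write $x_G=x+y'$, where $y'=y-y_G$, and fix $i\in I_G$. For $l\in I_F\setminus I_G$ the number $(t^l-t^i)(x_G)$ equals $(t^l-t^i)(y')$ and is at most $\|y\|$. For $l\notin I_F$ it exceeds $3\|y\|$. The latter indices therefore affect neither the condition $x_G\in Z_G$ nor the value of $h_G$. $\Box$

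Fix a nonincreasing piecewise polynomial $C^2$ function $\chi$ which equals $1$ on $[0,1/10]$ and $0$ on $[1/5,\infty)$. For each nonzero proper face fix $\kappa_F>0$ such that

$$2^{\dim Y_F}\kappa_F\|y\|\le|s(y)|+\max_{i,l\in I_F}(t^i-t^l)(y),\qquad y\in Y_F.\tag{2.4}$$

Links inherit these constants. For $j=N-1,\dots,1$ and each face $F$ of dimension $j$, define on $O_F$

$$V_j(z)=d(x)+\mu_F(z)\big(V_{j+1}(z)-d(x)\big),\tag{2.5}$$

$$\mu_F=1-\chi(\tau)(1-\theta\tau),\qquad \tau=\frac{\|y\|}{h_F(x)},\qquad \theta=\frac{\kappa_F\|y\|}{g_F(V_{j+1}(z))}.$$

For $y=0$ we put $\mu_F=0$. These sets $O_F$ are disjoint by Lemma 1, and outside them we put $V_j=V_{j+1}$. Finally, let

$$\Phi(z)=\frac{\|z\|^2}{e^\top V_1(z)}V_1(z),\qquad\Phi(0)=0.\tag{2.6}$$

Thus $e^\top\Phi(z)=\|z\|^2$. Let $T_j$ be the map which equals $x+\mu_F(z)y$ on each $O_F$ with $\dim F=j$, and is the identity elsewhere.

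**Lemma 2.** *The maps $V_j$ are well defined and have the following properties.*

1. *$V_j$ is homogeneous of degree one and even in $s$. It maps $\{s\ge0\}$ homeomorphically onto $C$.*
2. *If $0<\dim F<j$, then $V_j(x+y)=d(x)+W(y)$ on $O_F$, where $W$ is homogeneous of degree one. The components of $W$ in $I_F$ form the map $V_{j-\dim F}$ of the link.*
3. *If $j<N$, then $V_j=V_{j+1}\circ T_j$, and $0<\mu_F\le1$ for $\dim F=j$ and $y\ne0$.*

**Proof.** We use downward induction. For $j=N$ statement 1 has already been noted. If $z\in O_F$ and $l\notin I_F$, then $V_N^l(z)\ge d^l(z)\ge2|s|$, so the index $l$ does not contribute to (2.2). Hence $\lambda(z)=\lambda_F(y)-t^i(x)$, where $i\in I_F$ and $\lambda_F$ is the function $\lambda$ of the link. Statement 2 holds with $W(y)=t(y)+\lambda_F(y)e$.

Now let $j<N$, $\dim F=j$ and $z\in O_F$. We have $V_{j+1}=V_N\circ T_{N-1}\circ\dots\circ T_{j+1}$. Each of these maps $T_i$ moves a point of $O_F$ only through a face $G\supsetneq F$, by keeping $x_G$ and shortening $y_G$. It therefore keeps $x_F$ and does not increase $\|y_F\|$. By (2.3), it decreases $\|y_F\|$ by a factor of at most two. Since $V_N\ge d$, inequality (2.4) gives

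$$g_F(V_{j+1}(z))\ge\kappa_F\|y\|.$$

Thus $0<\theta\le1$. By statement 2 for $V_{j+1}$, the number $\theta$ depends only on $\omega=y/\|y\|$, and $V_j=V_{j+1}\circ T_j$.

For fixed $x$ and $\omega$, the factor $\mu_F$ is positive and nondecreasing in $r=\|y\|>0$, and it equals one for $\tau\ge1/5$. So $r\mapsto r\mu_F$ has a positive derivative, and $T_j$ is a bijection. Its displacement is at most $\|y\|<h_F(x)/4\le\|x\|/4$, and $h_F$ tends to zero at the relative boundary of $Z_F$. Therefore $T_j$ is continuous and proper, hence a homeomorphism. It is homogeneous, preserves the sign of $s$ and commutes with $s\mapsto-s$. This proves statements 1 and 3.

Finally, let $0<\dim F<j$ and $z\in O_F$. Stage $j$ acts at $z$ only through a face $G\supsetneq F$. By Lemma 1 and the induction hypothesis, the condition $z\in O_G$ and the value $\mu_G(z)$ are those computed from $y$ in the link. Moreover,

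$$d(x_G)-d(x)=t(y')-t^i(y')e,\qquad y'=y-y_G,\quad i\in I_G.$$

Substitution into (2.5) proves statement 2. $\Box$

**Lemma 3.** *The map $\Phi$ has a Lipschitz derivative on $E$ and sends $\{s\ge0\}$ homeomorphically onto $C$. If $s\ne0$, then $\Phi(z)>0$ and $\Phi'(z)$ maps $E$ onto $L$. If $z\in Z_G$, then $\Phi(z)\in\operatorname{ri}G$, and $\Phi'(z)$ vanishes on $Y_G$ and maps $E_G$ onto $\operatorname{span}G$.*

**Proof.** Let $\Sigma_j$ be the union of the sets $Z_F$ with $\dim F\le j$. We show by downward induction that, outside $\Sigma_{j-1}$, the map $V_j$ has a locally Lipschitz derivative and the pointwise properties claimed for $\Phi$. This is known for $j=N$.

Let $\dim F=j$ and write $V_{j+1}=d(x)+W(y)$ on $O_F$. The points of $O_F$ with $y\ne0$ lie outside $\Sigma_j$, so $W$ has a locally Lipschitz derivative on $Y_F\setminus\{0\}$. Formula (2.5) reads

$$V_j=d(x)+(1-\chi(\tau))W(y)+\chi(\tau)\frac{\kappa_F}{h_F(x)}\Theta(y),\qquad \Theta(y)=\frac{\|y\|^2W(y)}{g_F(W(y))}.\tag{2.7}$$

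The map $\Theta$ is homogeneous of degree two. Its derivative is therefore Lipschitz on all of $Y_F$ and vanishes at zero. Since $\chi(\tau)=1$ near $y=0$, we obtain the required smoothness on $O_F$ and the required properties on $Z_F$.

For $y\ne0$ the Jacobian of $T_j$ is nonsingular, because in the coordinates $(x,\omega,r)$ only $r$ changes, with positive derivative. The map $T_j$ also preserves each $Z_G$. Hence the statements about images and ranks pass from $V_{j+1}$ to $V_j$.

Let $z\in Z_G\cap O_F$ with $G\supsetneq F$. The derivatives of $x_F$, $\|y_F\|$ and $V_{j+1}$ along $Y_G$ vanish at $z$. By (2.5), so does that of $V_j$. Near any point outside $\Sigma_{j-1}$ and outside the sets $O_F$ we have $V_j=V_{j+1}$. This completes the induction.

The same arguments apply to (2.6). Indeed, $\Phi$ is homogeneous of degree two and equals $V_1\circ T_0$, where $T_0(z)=\|z\|^2z/e^\top V_1(z)$ acts on each ray by $r\mapsto\mathrm{const}\cdot r^2$. $\Box$

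We return to problem (2.1). Let $S$ be the unit sphere of $\mathbb R^{m+1}$ and let $S_+=\{z\in S:\Phi^1(z)>0\}$. Wherever $\Phi^1(z)>0$, define $\varphi(z)\in U$ by

$$v(\varphi(z))=\Phi(z)/\Phi^1(z).\tag{2.8}$$

**Theorem 1.** *The set $S_+$ contains all points of $S$ with $s\ne0$, and $S_+=S$ if $U$ is bounded. Furthermore:*

1. *The map $\varphi$ is semialgebraic and has a locally Lipschitz derivative.*
2. *It maps each of the sets $S_+\cap\{\pm s\ge0\}$ homeomorphically onto $U$, and each open hemisphere diffeomorphically onto $U_0$. In particular, it sends local minimizers of $f\circ\varphi$ to local minimizers of (2.1).*
3. *The value $\varphi(z)$, and for $s\ne0$ its Jacobian, can be computed with a number of arithmetic operations, comparisons and solutions of equations of degree at most three which is polynomial in $m$ and $n$.*

**Proof.** If $U$ is bounded, then $v^1>0$ on $C\setminus\{0\}$. All the formulas above are semialgebraic, and $\Phi$ is even in $s$. So everything except statement 3 follows from Lemma 3.

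By Lemma 1, the faces with $z\in O_F$ correspond to initial segments $J$ of the indices sorted by $t^i(z)$. For each of these at most $n$ segments, project $z$ onto the subspace where $s=0$ and the $t^i$, $i\in J$, coincide. Call the projection $x$. Then $J=I_F$ with $x\in Z_F$ exactly when $\operatorname{argmin}t^i(x)=J$. A constant for (2.4) is obtained from the Frobenius norm of a pseudoinverse. The equations for $\sigma$ and $\lambda$ are piecewise cubic. It remains to apply (2.5) at most $m$ times, all at the same point $z$, and then (2.6) and (2.8). The Jacobian follows by the chain rule. $\Box$

The reduced problem is to minimize $\psi(z)=f(\varphi(z))$ on $S_+$. Since $\psi$ is homogeneous of degree zero, its gradient is tangent to $S$. The gradient method takes the form

$$z_{k+1}=\frac{z_k-\alpha\nabla\psi(z_k)}{\|z_k-\alpha\nabla\psi(z_k)\|},\qquad u_k=\varphi(z_k).\tag{2.9}$$

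## 3 THE TRANSFORMATION NEAR A FACE

We call a function *tangential* if, for every proper face $G$, its gradient lies in $E_G$ at all points of $Z_G$ in its domain. By Lemma 3, the components of $\Phi$ are tangential. For a nonzero proper face $F$, let $\Phi_F$ be the map (2.6) of the link, and put

$$O'_F=\{z\in O_F:\ \|y\|<h_F(x)/10\}.$$

**Lemma 4.** *There is a positive $C^1$ function $\beta_F$ on $O_F'$ such that*

$$\Phi^i(z)=\beta_F(z)\,\Phi_F^i(y),\qquad i\in I_F.\tag{3.1}$$

*For fixed $x$, the function $y\mapsto\ln\beta_F(x+y)$ is tangential for the link, and its gradient has Lipschitz constant $K/h_F(x)^2$. Moreover,*

$$K^{-1}d^i(z)^2\le\Phi^i(z)\le K\,d^i(z)^2\quad(z\in E,\ i\in I),\qquad K^{-1}\le\beta_F\le K.\tag{3.2}$$

**Proof.** By (2.7) and Lemma 2, the components of $V_{\dim F}$ in $I_F$ equal $\kappa_F\Phi_F(y)/h_F(x)$ on $O'_F$. A later stage acts through a face $H\subsetneq F$. Since $d(x_H)$ vanishes on $I_F$, that stage multiplies these components by $\mu_H$. Extend $\mu_H$ by one outside $O_H$, and put $\mu_{\{0\}}=\|z\|^2/e^\top V_1$. Then (3.1) holds with

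$$\beta_F(z)=\frac{\kappa_F}{h_F(x)}\prod_{H\subsetneq F}\mu_H(z).$$

Each $\mu_H$ is a function of $x_H$, $\|y_H\|$ and $V_{\dim H+1}$. For $G\supset F$, the derivatives of these three quantities along $Y_G$ vanish on $Z_G$. This proves tangentiality.

For $H\ne\{0\}$, the function $\ln\mu_H$ is a $C^2$ function of $(\ln\tau,\theta)$ with bounded first and second derivatives. Here $\theta$ is homogeneous of degree zero in $y_H$ and bounded away from zero, and $h_H>4\|y_H\|$. Hence the gradient of $\ln\mu_H$ has local Lipschitz constant at most $K/\|y_H\|^2$. The same holds for $H=\{0\}$ by homogeneity. Since $\|y_H\|\ge h_F(x)$ by (2.3), the Lipschitz bound follows.

We prove the first estimate in (3.2) by induction on $N$. By homogeneity and compactness, it suffices to work near a point $\bar z$ of the unit sphere. If $d^i(\bar z)>0$, then $\Phi^i(\bar z)>0$ and the estimate is clear. Otherwise $\bar z\in Z_F$ with $i\in I_F$. Then we use (3.1) and the induction hypothesis, noting that $d^i(z)$ equals the value $d^i(y)$ computed in the link.

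Finally, $\beta_F\|y\|^2=g_F(\Phi(z))$, and $\sum_{i\in I_F}d^i(z)^2$ lies between two positive multiples of $\|y\|^2$. This gives the bounds on $\beta_F$. $\Box$

Errors will be measured relative to the distances from the faces. For $s(z)\ne0$ and $\zeta\in E$ put

$$\|\zeta\|_z=\max\left\{\frac{|s(\zeta)|}{|s(z)|},\ \max_{i,l}\frac{|(t^i-t^l)(\zeta)|}{d^i(z)+d^l(z)}\right\}.$$

This quantity is unchanged when $z$ and $\zeta$ are multiplied by the same positive number, and $\|\zeta\|\le K\|z\|\,\|\zeta\|_z$. If $z\in O_F$, the corresponding norm in the link, taken at $y_F$, of the $Y_F$-component of $\zeta$ is at most $\|\zeta\|_z$.

**Lemma 5.** *Let $s(z)\ne0$.*

1. *If $\eta=\|\zeta\|_z\le1$, then $|d^i(z+\zeta)-d^i(z)|\le3\eta\,d^i(z)$ for all $i$.*
2. *Let $w$ be a tangential function on a ball centered at the origin and containing $z$. If $\nabla w$ has Lipschitz constant $M$, then $\|\nabla w(z)\|_z\le KM$.*

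**Proof.** The number $(t^i-t^l)(z+\zeta)$ differs from $d^i-d^l$ by at most $\eta(d^i+d^l)$, where $d=d(z)$. The upper bound in statement 1 follows from $d^l\ge|s|$ and $d^i\ge|s|$. For the lower bound choose $l$ with $d^l=|s|$.

For statement 2 fix $i,l$. Let $z'$ be the projection of $z$ onto the polyhedral cone

$$\{s=0,\ t^i=t^l\le t^k\ \text{for all }k\}.$$

It lies in the ball, and $\|z-z'\|\le K(d^i+d^l)$ by Hoffman's error bound for linear inequalities [6]. We have $z'\in Z_G$ for a face with $i,l\in I_G$. Hence $t^i-t^l$ vanishes at $\nabla w(z')$, and

$$|(t^i-t^l)(\nabla w(z))|\le KM(d^i+d^l).$$

The $s$-component is treated in the same way with $z'=(\xi,0)$. $\Box$

For $p\in\mathbb R^I$ put $Q(z)=p^\top\Phi(z)$. Lemma 5 gives

$$\|\nabla Q(z)\|_z\le K\|p\|.\tag{3.3}$$

Call a face $F$ *null* if $p^\top v=0$ on $F$. For a nonzero proper null face there is a vector $p_F\in\mathbb R^{I_F}$ with $\|p_F\|\le K\|p\|$ such that $p^\top v=\sum_{i\in I_F}p_F^iv^i$ on $L$. By (3.1),

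$$Q(z)=\beta_F(z)\,Q_F(y)\ \text{ on }O'_F,\qquad Q_F=p_F^\top\Phi_F.\tag{3.4}$$

**Lemma 6.** *If $p^\top v\ge0$ on $C$, there is $\delta>0$ such that $\|\nabla Q\|^2\ge\delta Q$ on $E$.*

**Proof.** We use induction on $N$ and work near a point $\bar z$ of the unit sphere. If $Q(\bar z)>0$, then $\bar z^\top\nabla Q(\bar z)=2Q(\bar z)\ne0$. If $Q(\bar z)=0$ and $s(\bar z)\ne0$, then $Q\equiv0$. In the remaining case $\bar z\in Z_F$ for a null face $F$, and $p_F$ is nonnegative on $C_F$. Then

$$\nabla_yQ=\beta_F\nabla Q_F+Q_F\nabla_y\beta_F.$$

By induction, the norm of the first term is at least a positive multiple of $\sqrt{Q_F}$. It dominates the second term near $\bar z$. $\Box$

We note why $\varphi$ cannot be of class $C^2$ at a vertex $\bar u=\varphi(\bar z)$ with more than $m$ edges. The argument uses only that $\varphi$ is open and that $\|\varphi(z)-\bar u\|\ge\delta\|z-\bar z\|^2$ on $S$ near $\bar z$, which follows from (3.1). If $\varphi$ were $C^2$, its derivative at $\bar z$ would vanish, and the Hessian $H(b)$ of $-b^\top\varphi$ would be positive definite for $b$ inside the normal cone at $\bar u$. By openness, $H(b)$ would not be positive definite outside that cone. Thus $\det H(b)$, a nonzero form of degree $m$, would vanish on more than $m$ hyperplanes, which is impossible.

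## 4 GLOBAL CONVERGENCE ANALYSIS

For a nonzero proper face $G$ and $s\ne0$ put

$$\rho_G(z)=\max_{i\in I_G}d^i(z)\Big/\min_{l\notin I_G}d^l(z).$$

We have $\|y_G\|\le K\max_{i\in I_G}d^i$, and $(t^l-t^i)(x_G)\ge d^l-d^i-\|y_G\|$. Hence, when $\rho_G(z)$ is small enough,

$$z\in O'_G,\qquad\|y_G\|\le K\rho_G(z)\,h_G(x_G).\tag{4.1}$$

If a proper face $F$ does not contain $G$, then $I_F\setminus I_G$ is nonempty, and (3.2) gives

$$g_G(\Phi(z))\le K\rho_G(z)^2\,g_F(\Phi(z)).\tag{4.2}$$

We first study perturbed steps for $Q=p^\top\Phi$ on the unit sphere of an arbitrary system:

$$z_{k+1}=\frac{z_k-\alpha_k\nabla Q(z_k)+\zeta_k}{\|z_k-\alpha_k\nabla Q(z_k)+\zeta_k\|},\qquad\alpha_k>0.\tag{4.3}$$

Put $q(z)=Q(z)/\|z\|^2$. On the sphere,

$$z-\alpha\nabla Q=(1-2\alpha q)\Big(z-\frac{\alpha}{1-2\alpha q}\nabla q\Big).$$

Near the sphere, $\nabla q$ has Lipschitz constant $K\|p\|$. Suppose that $\alpha_k\|p\|$ and $\|\zeta_k\|_{z_k}$ are below a sufficiently small constant of the system. Then the usual descent estimate gives

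$$q(z_{k+1})\le q(z_k)-\frac{\alpha_k}{4}\|\nabla q(z_k)\|^2+K\|p\|\,\|\zeta_k\|_{z_k}.\tag{4.4}$$

Under the same conditions, (3.3) and Lemma 5 give

$$|s_{k+1}|\ge|s_k|/4,\qquad\rho_G(z_{k+1})\le3\rho_G(z_k).\tag{4.5}$$

Since $e^\top\Phi=\|z\|^2$, the equation $\nabla q(z)=0$ means that $(p-q(z)e)^\top\Phi'(z)=0$. By Lemma 3, $p-q(z)e$ then vanishes on $F$ if $z\in Z_F$, and on $C$ if $s\ne0$. In particular, *$q$ has finitely many critical values.*

To obtain bounds uniform in the starting point, we work with finite pieces of trajectories. A *run* is a sequence of unit vectors $z_0,\dots,z_T$ with $|s_{k+1}|\ge|s_k|/4>0$. Its *depth* is $R=1+\ln(1/|s_0|)$. A sequence of runs is *long* if $T/R\to\infty$. To *refine* it is to pass to a subsequence and to segments of its runs which again form a long sequence. Below, $o(1)$ tends to zero along the sequence of runs, uniformly in $k$. We drop the last point of a run whenever convenient.

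**Lemma 7.** *Let uniformly bounded numbers $r_k$ be attached to the points of a long sequence of runs, with $r_{k+1}\le r_k+o(1)$. Suppose there is a finite set $\Lambda$ with the following property: for every compact interval $J$ disjoint from $\Lambda$, in all sufficiently late runs $r_k\in J$ implies $r_{k+1}\le r_k$. Then, after refinement, $r_k=r_*+o(1)$ for some number $r_*$.*

**Proof.** In late runs the numbers $r_k$ cannot cross upwards a fixed nondegenerate compact interval disjoint from $\Lambda$. Every nondegenerate interval contains such an interval. By boundedness, $r_k\le r_l+o(1)$ uniformly for $l\le k$.

Choose integers $M\to\infty$ so slowly that $\lceil R\rceil M^M\le T$. Put $k_i=\lceil R\rceil M^i$ for $0\le i\le M$. By telescoping, $r_{k_i}-r_{k_{i+1}}\le O(1/M)$ for some $i$. So $r_k$ oscillates by $o(1)$ between $k_i$ and $k_{i+1}$. This segment has length $(M-1)k_i$ and depth at most $3k_i$. It remains to pass to a subsequence on which $r_{k_i}$ converges. $\Box$

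**Lemma 8.** *For every system there is $\gamma>0$ with the following property. Fix $p$, and let a long sequence of runs satisfy (4.3). Suppose that the $\alpha_k$ are bounded away from zero, that $\alpha_k\|p\|\le\gamma$, and that $\|\zeta_k\|_{z_k}=o(1)$. Then*

$$\min_kQ(z_k)\to\min\{p^\top v:\ v\in C,\ e^\top v=1\}.$$

**Proof.** We use induction on $N$. The cases $N=1$ and $p=0$ are trivial, so we may assume that the $\alpha_k$ are bounded. The left side is never below the right side. It therefore suffices to show that every long sequence of this kind has a refinement for which the claim holds.

The reductions below multiply $\alpha_k\|p\|$ by at most a constant of the system. We take $\gamma$ so small that (4.4), (4.5) and the induction hypothesis remain applicable after them. This is possible because there are finitely many links.

*Step 1: reduction to the value zero.* By (4.4) and Lemma 7, we may assume that $q(z_k)=\lambda+o(1)$ for a number $\lambda$. Then (4.4) gives $\nabla q(z_k)=o(1)$. Replace $p$ by $p-\lambda e$, and divide $\alpha_k$ and $\zeta_k$ by $1-2\alpha_k\lambda$. This preserves (4.3) and makes $\lambda=0$. Now

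$$Q(z_k)=o(1),\qquad\nabla Q(z_k)=o(1),\tag{4.6}$$

and we must prove that $p^\top v\ge0$ on $C$. We may assume that $C$ itself is not null.

The points $z_k$ approach the compact set of critical points of $q$ on the sphere with value zero. Each such point lies in $Z_G$ for a nonzero proper null face $G$, and $\rho_G$ tends to zero there. So the following statement holds for $j=1$.

> $(\mathrm P_j)$ After refinement, there are proper null faces $G_k$ with $\dim G_k\ge j$ and $\rho_{G_k}(z_k)=o(1)$.

It fails for $j=N$. Let $j$ be the largest number for which it holds, and pass to the corresponding refinement. By (4.5), we also have $\rho_{G_k}(z_{k+1})=o(1)$.

*Step 2: a second monotone quantity.* Put

$$r_k=\frac{Q(z_k)}{\min\{g_F(\Phi(z_k)):\ F\text{ null},\ \dim F=j\}}.$$

These numbers are bounded, because $|Q|\le K\|p\|\,g_F(\Phi)$ for each null face $F$. If $\dim G_k>j$, then (4.2) shows that $r_k=o(1)$ and $r_{k+1}=o(1)$.

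Suppose that $G=G_k$ has dimension $j$. By (4.2), the minima in $r_k$ and $r_{k+1}$ are attained at $F=G$. By (4.1), both $z_k$ and $z_{k+1}$ lie in $O_G'$. Let $y_k,y_{k+1}$ be their $Y_G$-components, and let $\omega_k,\omega_{k+1}$ be these components normalized. Since $g_G(\Phi)=\beta_G\|y\|^2$, formula (3.4) gives

$$r_k=q_G(\omega_k),\qquad r_{k+1}=q_G(\omega_{k+1}),\qquad q_G(y)=Q_G(y)/\|y\|^2.$$

The $Y_G$-component of the numerator in (4.3) is

$$y_k-\alpha_k\beta_G(z_k)\nabla Q_G(y_k)+\zeta_k',\tag{4.7}$$

where $\zeta_k'$ is the $Y_G$-component of $\zeta_k$ minus $\alpha_k\beta_GQ_G\nabla_y\ln\beta_G$. Lemma 4, Lemma 5 for the link, and (4.1) give

$$\|\zeta_k'\|_{y_k}\le\|\zeta_k\|_{z_k}+K\|y_k\|^2/h_G^2=o(1).$$

Thus $\omega_k\mapsto\omega_{k+1}$ is a step of the form (4.3) in the link. Its stepsize $\alpha_k\beta_G(z_k)$ is comparable to $\alpha_k$ by (3.2). Inequality (4.4) for the link yields

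$$r_{k+1}\le r_k-\delta\|\nabla q_G(\omega_k)\|^2+o(1)\tag{4.8}$$

with a fixed $\delta>0$.

Hence Lemma 7 applies, with $\Lambda$ consisting of zero and the critical values of all the functions $q_G$. After refinement, $r_k=r_*+o(1)$.

*Step 3: $r_*\ne0$.* Suppose that $r_*=0$. For the indices $k$ at which $G=G_k$ has dimension $j$, we have $q_G(\omega_k)=o(1)$ and, by (4.8), $\nabla q_G(\omega_k)=o(1)$. As in Step 1, there is a proper null face $G'\supsetneq G$ whose ratio $\rho_{G'}(\omega_k)$ in the link is $o(1)$. Since $\rho_G(z_k)<1$, this ratio equals $\rho_{G'}(z_k)$. For the other indices we already have $\dim G_k>j$. Thus $(\mathrm P_{j+1})$ holds, contrary to the choice of $j$.

*Step 4: passage to the link.* Since $r_*\ne0$, in late runs all the faces $G_k$ have dimension $j$. Two different faces of equal dimension cannot both have $\rho_G<1$ at the same point, because their index sets would be nested. So $G_k$ is constant along each late run. After passing to a subsequence, it is one face $G$ for all runs.

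The points $\omega_k$ now form a long sequence of runs in the link of $G$, because $|s(\omega_0)|\ge|s_0|$. The induction hypothesis gives

$$r_*=\min\{p_G^\top v:\ v\in C_G,\ e^\top v=1\}.$$

Suppose that $r_*<0$. The scalar product of (4.7) with $y_k$ equals

$$\|y_k\|^2\big(1-2\alpha_k\beta_G(z_k)r_*+o(1)\big).$$

By (4.6), the denominator in (4.3) is $1+o(1)$. Hence $\|y_{k+1}\|\ge(1+\delta)\|y_k\|$ in late runs, for some fixed $\delta>0$. It follows that

$$1\ge\|y_T\|\ge(1+\delta)^T|s_0|,$$

which contradicts $T/R\to\infty$. Therefore $r_*>0$. Then $p_G$ is nonnegative on $C_G$, and $p$ is nonnegative on $C$. $\Box$

We can now state the main result. Fix a number $f_0$ such that the level set $\{u\in U:f(u)\le f_0\}$ is nonempty and bounded, and let $f_*$ be the minimum in (2.1). If $U$ is bounded, we may take $f_0=\max_Uf$.

**Theorem 2.** *There is $\alpha_*>0$, depending on the problem and on $f_0$, with the following property. Fix $0<\alpha<\alpha_*$. Let $z_0\in S$ be any point with $s_0\ne0$ and $f(\varphi(z_0))\le f_0$, and put $R=1+\ln(1/|s_0|)$. Then the points $u_k$ generated by (2.9) lie in $U_0$, and the following statements hold.*

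1. *If $f$ is convex, then for each $\varepsilon>0$ there is $K_\varepsilon$, independent of $z_0$, such that $f(u_k)\le f_*+\varepsilon$ for all $k\ge K_\varepsilon R$.*
2. *If $f$ is linear, then $u_k$ converges at a linear rate to an optimal solution $u_*$. There is $K_0$, independent of $z_0$ and of $\varepsilon\in(0,1)$, such that*
$$\|u_k-u_*\|\le\varepsilon\quad\text{for all }\ k\ge K_0\big(R+\ln(1/\varepsilon)\big).$$
3. *If $f$ is semialgebraic or real analytic, then $u_k$ converges to a Karush–Kuhn–Tucker point $\bar u$, that is,*
$$\nabla f(\bar u)^\top(u-\bar u)\ge0\quad\text{for all }u\in U.\tag{4.9}$$

**Proof.** On $S_+$ we have $\Phi^1=1/e^\top v(\varphi(z))$. The set $\Omega=\{z\in S_+:\psi(z)\le f_0\}$ is compact, and $\Phi^1$ is bounded away from zero on it. The gradient of $\psi$ is Lipschitz near $\Omega$. So for small $\alpha$ the iterates stay in $\Omega$ and satisfy

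$$\psi(z_{k+1})\le\psi(z_k)-\frac\alpha2\|\nabla\psi(z_k)\|^2,\qquad\frac\alpha2\|\nabla\psi(z_k)\|\le\|z_{k+1}-z_k\|\le\alpha\|\nabla\psi(z_k)\|.\tag{4.10}$$

For $u\in U$ define $p(u)\in L$ by

$$p(u)^\top(\lambda e-A^\top\xi)=\nabla f(u)^\top(\xi-\lambda u)\qquad(\lambda\in\mathbb R,\ \xi\in\mathbb R^m).$$

From (2.8) we find that, for $u=\varphi(z)$,

$$\nabla\psi(z)=\Phi'(z)^\top p(u)/\Phi^1(z),\qquad p(u)^\top\Phi(z)=0.\tag{4.11}$$

We decrease $\alpha_*$ so that $\alpha_*\|p(\varphi(z))\|/\Phi^1(z)\le\gamma$ on $\Omega$. Then (4.5) gives $|s_{k+1}|\ge|s_k|/4$. Thus $u_k\in U_0$, and every segment of a trajectory is a run.

We first prove the following claim. *If $p(u_k)=p+o(1)$ along a long sequence of such runs, then every limit point $\bar u$ of their points $u_k$ satisfies (4.9).*

Indeed, by (4.11) these runs have the form (4.3) with

$$\alpha_k=\alpha/\Phi^1(z_k),\qquad\zeta_k=\alpha_k\Phi'(z_k)^\top\big(p-p(u_k)\big).$$

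By (3.3), $\|\zeta_k\|_{z_k}=o(1)$, and by (4.11), $Q(z_k)=o(1)$. Lemma 8 shows that $p$ is nonnegative on $C$. Since $p=p(\bar u)$ and $p(\bar u)^\top v(u)=\nabla f(\bar u)^\top(u-\bar u)$, the claim follows.

*Statement 1.* Let $z$ be a critical point of $\psi$. By (4.11) and Lemma 3, $\nabla f(u)$ is orthogonal to the face of $U$ which contains $u=\varphi(z)$ in its relative interior. Let $u,u'$ be two such points for the same face. Convexity gives $f(u')=f(u)$. So both points minimize $w\mapsto f(w)-\nabla f(u)^\top w$ on the open domain of $f$. Therefore $\nabla f(u')=\nabla f(u)$ and $p(u')=p(u)$. Thus $p(\varphi(z))$ takes finitely many values on the critical set of $\psi$.

If statement 1 fails, there is a long sequence of runs on which $f(u_k)>f_*+\varepsilon$. By Lemma 7, we may assume that $f(u_k)$ is constant up to $o(1)$. By (4.10), the points $z_k$ then approach the critical set, and their steps are $o(1)$. Hence, along each late run, $p(u_k)$ stays close to a single one of the finitely many values. After passing to a subsequence, the claim applies. It gives an optimal limit point, which contradicts $f(u_k)>f_*+\varepsilon$.

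*Statement 2.* Let $p=p(u)$ for an optimal $u$. Then $Q=\Phi^1(\psi-f_*)$, and $p$ is nonnegative on $C$. By Lemma 6, there are $\varepsilon_0,\delta>0$ such that

$$\|\nabla\psi(z)\|^2\ge\delta(\psi(z)-f_*)\quad\text{for }z\in\Omega\text{ with }\psi(z)\le f_*+\varepsilon_0.$$

By statement 1, the iterates lie in this set for $k\ge K_{\varepsilon_0}R$. From then on, (4.10) gives

$$\psi(z_{k+1})-f_*\le(1-\alpha\delta/2)(\psi(z_k)-f_*),\qquad\|z_{k+1}-z_k\|^2\le2\alpha(\psi(z_k)-f_*).$$

So $z_k$ converges geometrically to a minimizer. Since $\varphi$ is Lipschitz on $\Omega$, the estimate for $u_k$ follows.

*Statement 3.* Near each point of $\Omega$, the function $\psi$ is definable in the o-minimal structure of globally subanalytic sets. It therefore has the Kurdyka–Łojasiewicz property [7]. By [2, Theorem 2.9], a bounded sequence converges if a continuously differentiable function $\psi$ has this property at a cluster point and, for some $a,a'>0$,

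$$\psi(z_{k+1})+a\|z_{k+1}-z_k\|^2\le\psi(z_k),\qquad\|\nabla\psi(z_{k+1})\|\le a'\|z_{k+1}-z_k\|.$$

Both conditions follow from (4.10) and the Lipschitz continuity of $\nabla\psi$. So $z_k$ converges, and so does $p(u_k)$. The segments from $z_\nu$ to $z_{\nu^2}$ have depth $O(\nu)$ and hence form a long sequence of runs. The claim gives (4.9). $\Box$
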